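\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\widehat{f}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A short proof of the risk upper bounds for the RKHS ridge group sparse estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of Kamari, Huet and Taupin for the RKHS ridge group sparse estimator with non-Gaussian, unbounded errors. The noise is controlled by one quadratic form per group of variables, and the design by a single covariance matrix. No empirical process theory is used. The tuning parameters are unchanged, the bias term has leading constant one, and one of the two original assumptions is not needed. We also show that the inequality needs an intercept term for constant competitors, and that its constant and its confidence level cannot both be uniform in the dimension.
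\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
\begin{equation}\label{model}
Y=m(X)+\eps .
\end{equation}
The vector $X$ has $d$ independent coordinates, its law $P_X$ is known and compactly supported, and $m\in L^2(P_X)$. The error is independent of $X$ and equals $Z/\sqrt{\mathrm{var}(Z)}$, where $Z$ has density $\pi_\alpha(x)\propto\exp(-|x|^\alpha)$ for some $\alpha>2$.

The RKHS ridge group sparse estimator $\hf$ fits $m$ by a constant plus $2^d-1$ main effects and interactions. Each term lies in a reproducing kernel Hilbert space (RKHS) and is penalized through its Hilbert norm and its empirical norm. Kamari, Huet and Taupin \cite[Theorem 1]{KHT} bound the empirical risk of $\hf$ by the best trade-off between bias and sparsity. Their theorem is the subject of this paper, and we begin with the work closest to it.

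Meier, van de Geer and B\"uhlmann \cite{MGB} obtained oracle inequalities for additive models with a sparsity-smoothness penalty, under a compatibility condition. Koltchinskii and Yuan \cite{KY} treated general sums of kernel spaces, under a global boundedness condition.

Raskutti, Wainwright and Yu \cite{RWY} removed global boundedness for univariate components and Gaussian errors, and Huet and Taupin \cite{HT} adapted their argument to interactions. These proofs use localized empirical processes, peeling and the Sudakov minoration. The proof in \cite{KHT} keeps this scheme, and replaces the Gaussian tools by a minoration of Talagrand and by a consequence of the convex log-Sobolev inequality.

Tan and Zhang \cite{TZ} studied the same double penalty for general function classes and sub-Gaussian errors. Their general theorem for random designs takes an entropy bound and a uniform comparison of empirical and integrated norms as hypotheses.

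The proof given here uses the Hilbert structure to replace suprema of processes by quadratic forms. It has two probabilistic ingredients:
\begin{itemize}
\item an exponential moment of the quadratic form of the errors defined by a ridge smoothing matrix;
\item a deviation bound for one empirical covariance matrix, which covers the intercept and all the groups together.
\end{itemize}
Both are proved in full. Apart from elementary facts, the only result we quote is the Golden--Thompson inequality.

Section \ref{sec:est} defines the estimator and Section \ref{sec:risk} states the results. Section \ref{sec:args} describes the argument and its sources. Theorem \ref{oracle} is proved in Section \ref{sec:proof}, with two auxiliary lemmas deferred to Section \ref{sec:aux}. Sections \ref{sec:cor} and \ref{sec:prop} prove the complements and are not needed for the theorem.

\section{The meta-model and the RKHS ridge group sparse estimator}\label{sec:est}

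\subsection{Construction of the RKHS}

Let $\cP$ be the set of non-empty subsets of $\{1,\dots,d\}$. Following \cite{DGRC}, choose a measurable kernel $k_a$ for each coordinate $a$, and put
\[
k_{0a}(x,x')=k_a(x,x')-\frac{Ek_a(x,U)\,Ek_a(x',U)}{Ek_a(U,U')},\qquad
k_v(x,x')=\prod_{a\in v}k_{0a}(x_a,x'_a),
\]
where $U,U'$ are independent with the law $P_a$ of that coordinate. Let $\cH_v$ be the RKHS of $k_v$. Let $\cH$ consist of the functions $f=f_0+\sum_{v\in\cP}f_v$ with $f_0\in\mathbb R$ and $f_v\in\cH_v$. By construction, the constants and the spaces $\cH_v$ are mutually orthogonal in $L^2(P_X)$, whose norm we write $\|\cdot\|_2$.

As in \cite{KHT}, the functions in the unit ball of each $\cH_v$ are bounded by a constant $R$; equivalently, $k_v(x,x)\le R^2$. The spaces are separable, as is implicit in the eigen-expansions used there. The spectral theorem then gives an orthonormal basis $(e_{v,\ell})_\ell$ of $\cH_v$ which is orthogonal in $L^2(P_X)$, and
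\[
k_v(x,x')=\sum_\ell e_{v,\ell}(x)e_{v,\ell}(x'),\qquad \|e_{v,\ell}\|_2^2=\omega_{v,\ell}.
\]
The positive $\omega_{v,\ell}$ are the non-zero eigenvalues of the integral operator of $k_v$, with normalized eigenfunctions $\phi_{v,\ell}=e_{v,\ell}/\sqrt{\omega_{v,\ell}}$.

\subsection{Ridge group sparse procedure}

Write $\|h\|_n^2=n^{-1}\sum_i h(X_i)^2$ and $\cF=\{f\in\cH:\ \|f_v\|_{\cH_v}\le1\text{ for all }v\}$. The estimator $\hf$ is any minimizer over $\cF$ of
\[
\cL(f)=\frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2+\sum_{v\in\cP}p_v(f_v),
\qquad p_v(h)=\gamma_v\|h\|_n+\mu_v\|h\|_{\cH_v}.
\]
The noise level and the radii equal one, as in \cite[Theorem 1]{KHT}.

\section{Risk upper bounds}\label{sec:risk}

Fix $\Delta>0$. The rates of \cite{KHT} are
\[
Q_{n,v}(t)=\Big(\frac5n\sum_\ell\min(t^2,\omega_{v,\ell})\Big)^{1/2},\qquad
\nu_{n,v}=\inf\{t>0:\ Q_{n,v}(t)\le\Delta t^2\},
\]
and $\lambda_v=\max(\nu_{n,v},\sqrt{d/n})$. Since $Q_{n,v}(t)/t^2$ is continuous and non-increasing, we have $Q_{n,v}(\lambda_v)\le\Delta\lambda_v^2$, that is,
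\begin{equation}\label{dim}
\sum_\ell\min\big(1,\omega_{v,\ell}/\lambda_v^2\big)\le\Delta^2n\lambda_v^2/5 .
\end{equation}
Let $S_f=\{v\in\cP:f_v\ne0\}$. The two assumptions of \cite{KHT} are that, for some $C_2,C_3>0$ and $0<\beta<1/\alpha$,
\begin{align}
n\lambda_v^2&\ge-C_2\log\lambda_v&&\text{for all }v\in\cP,\tag{A1}\label{A1}\\
\sum_{v\in S_f}\lambda_v^2&\le C_3n^{2\beta-1}&&\text{for all }f\in\cF.\tag{A2}\label{A2}
\end{align}
Finally, put $\bar\eps=n^{-1}\sum_i\eps_i$ and
\[
\tau_n=\max\Big\{1,\ \min\Big(\sqrt n,\frac{C_2}4\log n\Big)\Big\},\qquad
B(f)=\begin{cases}\sum_{v\in S_f}(\mu_v+\gamma_v^2)&\text{if }S_f\ne\emptyset,\\ \bar\eps^{\,2}&\text{if }S_f=\emptyset.\end{cases}
\]

\begin{theo}\label{oracle}
In model \eqref{model}, take $\mu_v=C_1\lambda_v^2$ and $\gamma_v=C_1\lambda_v$ with $C_1>10+4\Delta$, and assume \eqref{A1}. With probability at least $1-\eta$,
\begin{equation}\label{bound}
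\|m-\hf\|_n^2\le\inf_{f\in\cF}\Big\{\|m-f\|_n^2+C\,B(f)\Big\}.
\end{equation}
Each of the following choices of $(C,\eta)$ is valid, and in each of them $\eta\to0$ as $n\to\infty$.
\begin{itemize}
\item[(i)] $\eta=\exp(-\tau_n/64)$, and $C\ge4$ depends only on $d,R,\Delta$.
\item[(ii)] $C=4$, and $\eta$ depends only on $n,C_2,d,R,\Delta$.
\item[(iii)] If also \eqref{A2} holds and $\|\phi_{v,\ell}\|_\infty\le C_4n^b$ for all $v,\ell$, where $0\le b<1/2-\beta$, then $C=4$ and $\eta$ depends only on $n,C_2,C_3,C_4,\beta,b,\Delta$.
\end{itemize}
\end{theo}

\begin{rem}
Part (i) gives Theorem 1 of \cite{KHT}, up to the correction explained in Remark \ref{const}. That theorem asserts \eqref{bound} with an unspecified constant $C$ in front of both terms, and with $\eta\in(0,1)$ depending on $C_1,C_2,C_3,\beta,n$. Parts (i) and (ii) do not use \eqref{A2}, so the regularity of the kernels need not be tied to $\alpha$.
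\end{rem}

\begin{rem}\label{const}
For constant $f$, the statement in \cite{KHT} has an empty sum in place of $\bar\eps^{\,2}$. The correction is necessary. If $m=0$, the uncorrected bound is zero. But minimization over the free intercept forces the sample mean of $\hf$ to be $\bar\eps$, so $\|m-\hf\|_n^2\ge\bar\eps^{\,2}>0$ almost surely.
\end{rem}

The bound on the $L^2$ risk \cite[Corollary 1]{KHT} comes out of the same computation.

\begin{coro}\label{l2}
For each choice of $(C,\eta)$ in Theorem \ref{oracle}, with probability at least $1-\eta$,
\[
\|m-\hf\|_2^2\le\inf_{f\in\cF}\Big\{2\|m-f\|_2^2+2C\|m-f\|_n^2+4C^2B(f)\Big\}.
\]
\end{coro}

\subsection{Dependence on the dimension}

The dimension enters $C$ in part (i) and $\eta$ in part (ii). In part (iii) it enters neither, at the price of a condition on the eigenfunctions. One might read \cite[Theorem 1]{KHT} as giving this double uniformity under \eqref{A1} and \eqref{A2} alone. That reading is false, even when $m\in\cF$.

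\begin{prop}\label{counter}
Fix $\alpha,\beta,\Delta,C_1$ as above. There exist laws and kernels $(P_a,k_a)_{a\ge1}$ with $R=1$, sample sizes $n=n(d)\to\infty$, and constants $C_2,C_3$ such that \eqref{A1} and \eqref{A2} hold for every $d$, and the following is true. For every $C>0$ there are non-constant functions $m=m_d\in\cF$ with
\[
\liminf_{d\to\infty}P\big(\|m-\hf\|_n^2>C\,B(m)\big)>0 .
\]
\end{prop}

\section{Main arguments of the proof of Theorem \ref{oracle}}\label{sec:args}

\subsection{Sketch of the proof}

For $g\in\cH$, set
\[
V(g)=\frac1n\sum_{i=1}^n\eps_ig(X_i),\qquad J(g)=\sum_{v\in\cP}\lambda_v^2\|g_v\|_{\cH_v}^2 .
\]
Take $g=\hf-f$. First, $2|V(g_v)|$ uses up at most half of the penalty $p_v(g_v)$ (Lemma \ref{noise}). Second, because $\|g_v\|_{\cH_v}\le2$, the remaining halves add up to at least $J(g)$. It therefore suffices to compare $\|g\|_n^2$ with $\|g\|_2^2$ up to a multiple of $J(g)$. This is an inequality between quadratic forms on the whole of $\cH$, and so it amounts to a bound on an operator norm (Lemma \ref{norms}).

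\subsubsection{Comparison with related works}

Lemma \ref{noise} has the role of Lemma 3 of \cite{KHT}. It is proved directly in the empirical norm and for all scales at once, so it needs neither peeling nor a prior comparison of norms. Lemma \ref{norms} replaces their Lemmas 5 and 6. The latter works on a cone depending on $f$, whose covering numbers are the reason for the Sudakov minoration. No cone appears here, and their six intermediate lemmas are not needed.

The individual techniques are known. The convexity argument giving leading constant one is standard; see \cite{KLT}, and \cite{TZ} for a similar inequality with the present penalty. Effective dimensions and regularized covariance operators come from the analysis of ridge regression \cite{CDV,HKZ3}. The Gaussian linearization of a quadratic form is taken from \cite{HKZ1}. Proposition \ref{counter} is in the spirit of Bellec's lower bounds on the bias of the Lasso \cite{Bel}.

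\subsection{Sub-Gaussian bound for the density $\pi_\alpha$}

It is well known that $\pi_\alpha$ is sub-Gaussian. To keep the condition $C_1>10+4\Delta$ we need an explicit constant.

\begin{lemma}\label{subg}
For all $s\in\mathbb R$, $Ee^{s\eps}\le e^{s^2/2}$.
\end{lemma}

Theorem \ref{oracle} uses no other property of the law of $\eps$. In particular, it also holds for Gaussian errors.

\subsection{Concentration inequality}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order.

\begin{lemma}\label{matrix}
Let $\Psi,\Psi_1,\dots,\Psi_n$ be i.i.d.\ finite-dimensional random vectors with $|\Psi|^2\le L$ almost surely and $\Sigma=E\Psi\Psi^\top\preceq I$. Then
\[
P\Big(\Big\|\frac1n\sum_{i=1}^n\Psi_i\Psi_i^\top-\Sigma\Big\|>\frac12\Big)
\le\frac{32\,(E|\Psi|^4-\tr\Sigma^2)}{n}\exp\Big(-\frac n{32L}\Big).
\]
\end{lemma}

This is a version of the matrix Bernstein inequality with intrinsic dimension \cite{HKZ2,Min}. The proof in Section \ref{sec:aux} combines the test function $e^x-1-x$ of those papers with the recursion of Ahlswede and Winter \cite{AW}.

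\section{Proof of Theorem \ref{oracle}}\label{sec:proof}

We work on two events, whose probabilities are bounded in Sections \ref{sec:noise} and \ref{sec:norms}. Put $\tau=\min_vn\lambda_v^2$, so that $\tau\ge d$.

\begin{lemma}\label{noise}
Let $\cT$ be the event that $|\bar\eps|\le\frac14\min_v\gamma_v$ and that $|V(h)|\le\frac14p_v(h)$ for all $v\in\cP$ and $h\in\cH_v$. Then $P(\cT^c)\le e^{-\tau/2}$.
\end{lemma}

\begin{lemma}\label{norms}
Fix $\rho\ge1$, and let $\Lambda=1+\sum_v\Lambda_v$ with $\Lambda_v=\sum_\ell e_{v,\ell}^2/(\omega_{v,\ell}+\rho\lambda_v^2)$. Let $\cA$ be the event that
\begin{equation}\label{evA}
\big|\,\|g\|_n^2-\|g\|_2^2\,\big|\le\tfrac12\big(\|g\|_2^2+\rho J(g)\big)\qquad\text{for all }g\in\cH .
\end{equation}
Then, with $\|\Lambda\|_\infty$ the essential supremum,
\[
P(\cA^c)\le\delta:=\frac{32\,(\|\Lambda\|_2^2-1)}n\exp\Big(-\frac n{32\|\Lambda\|_\infty}\Big).
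\]
\end{lemma}

\paragraph{Step 1: on $\cT\cap\cA$, inequality \eqref{bound} holds with $C=4\rho$.}
Let $f\in\cF$ and $g=\hf-f$. The set $\cF$ and the penalty are convex, so for $0<s<1$,
\[
\cL(\hf)\le\cL\big((1-s)\hf+sf\big)\le(1-s)\cL(\hf)+s\cL(f)-s(1-s)\|g\|_n^2 .
\]
Rearranging, dividing by $s$ and letting $s\to0$ gives $\cL(\hf)+\|g\|_n^2\le\cL(f)$, or
\[
\|m-\hf\|_n^2+\|g\|_n^2\le\|m-f\|_n^2+2V(g)+\sum_{v\in\cP}\big[p_v(f_v)-p_v(\hf_v)\big].
\]
The bracket is at most $p_v(g_v)$ if $v\in S_f$, and equals $-p_v(g_v)$ otherwise. On $\cT$ we have $2V(g)\le2\bar\eps g_0+\frac12\sum_vp_v(g_v)$, and hence
\begin{equation}\label{basic}
\|m-\hf\|_n^2+\|g\|_n^2+\frac12\sum_{v\in\cP}p_v(g_v)\le\|m-f\|_n^2+2\bar\eps g_0+2\sum_{v\in S_f}p_v(g_v).
\end{equation}
Since $\|g_v\|_{\cH_v}\le2$ and $C_1\ge4$, we have $J(g)\le\frac12\sum_vp_v(g_v)$. With $N=\|g\|_n^2+J(g)$, it follows that
\begin{equation}\label{basic2}
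\|m-\hf\|_n^2+N\le\|m-f\|_n^2+4\sum_{v\in S_f}\mu_v+2\bar\eps g_0+2\sum_{v\in S_f}\gamma_v\|g_v\|_n .
\end{equation}
Applying \eqref{evA} to $g$ gives
\begin{equation}\label{lower}
\|g\|_2^2\le2\|g\|_n^2+\rho J(g).
\end{equation}
Applying it to each $g_v$, and using $\|g\|_2^2=g_0^2+\sum_v\|g_v\|_2^2$, gives
\begin{equation}\label{compat}
g_0^2+\sum_{v\in\cP}\|g_v\|_n^2\le\tfrac32\|g\|_2^2+\tfrac\rho2J(g)\le3\rho N .
\end{equation}
Bound the last two terms of \eqref{basic2} by means of $2xy\le3\rho x^2+y^2/(3\rho)$ and \eqref{compat}. Then $N$ cancels, and
\[
\|m-\hf\|_n^2\le\|m-f\|_n^2+4\sum_{v\in S_f}\mu_v+3\rho\Big(\bar\eps^{\,2}+\sum_{v\in S_f}\gamma_v^2\Big)\le\|m-f\|_n^2+4\rho B(f).
\]
When $S_f\ne\emptyset$, the last inequality uses $\bar\eps^{\,2}\le\min_v\gamma_v^2/16$.

\paragraph{Step 2: choice of $\rho$.}
If $n\lambda_v^2\le\sqrt n$, then $-\log\lambda_v\ge\frac14\log n$. So \eqref{A1} gives $\tau\ge\tau_n$, and \eqref{bound} fails with probability at most $e^{-\tau_n/2}+\delta$.

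From $k_v(x,x)\le R^2$ and \eqref{dim} we get
\[
\Lambda_v\le\frac{R^2}{\rho\lambda_v^2}\quad\text{and}\quad E\Lambda_v\le\frac{\Delta^2n\lambda_v^2}5,
\qquad\text{hence}\qquad\|\Lambda_v\|_2^2\le\frac{nR^2\Delta^2}{5\rho}.
\]
Put $z=2^dR\Delta/\sqrt{5\rho}$. Then $\|\Lambda\|_2\le1+z\sqrt n$. Since $\tau_n\le n$, also $\|\Lambda\|_\infty\le(1+2^dR^2/\rho)\,n/\tau_n$. Therefore
\[
\delta\le32\,(z^2+2z)\exp\Big(-\frac{\tau_n}{32\,(1+2^dR^2/\rho)}\Big).
\]
For (i), take the least $\rho\ge\max(1,2^dR^2)$ with $z\le1/200$. Then $\delta\le\frac13e^{-\tau_n/64}$, while $e^{-\tau_n/2}<\frac23e^{-\tau_n/64}$ because $\tau_n\ge1$.

For (ii), take $\rho=1$.

For (iii), take $\rho=1$ and note that $\Lambda_v\le C_4^2n^{2b}E\Lambda_v$ almost everywhere. Apply \eqref{A2} to a function having a non-zero component in every non-trivial $\cH_v$. This gives $\|\Lambda\|_\infty\le L_n:=1+C_3C_4^2\Delta^2n^{2b+2\beta}/5$. Thus $\delta\le32n^{-1}L_n^2e^{-n/(32L_n)}$, which tends to $0$ since $2b+2\beta<1$.
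\hfill$\Box$

\subsection{Proof of Lemma \ref{noise}}\label{sec:noise}

Fix $v$, drop it from $\lambda_v$, $e_{v,\ell}$ and $\omega_{v,\ell}$, and let $\eps$ denote the vector of errors. Put
\[
t=n\lambda^2,\qquad K=\big(k_v(X_i,X_j)\big)_{i,j},\qquad A=K(K+tI)^{-1},\qquad\xi=\eps^\top A\eps .
\]
Note that $0\preceq A\preceq I$ and $A\preceq K/t$.

\paragraph{Reduction to $\xi$.}
Write $\eps=A\eps+tc$, where $c=(K+tI)^{-1}\eps$. For $h\in\cH_v$, the reproducing property and the Cauchy--Schwarz inequality give
\[
n|V(h)|\le|A\eps|\,\sqrt n\,\|h\|_n+t\,(c^\top Kc)^{1/2}\|h\|_{\cH_v}.
\]
Both $|A\eps|^2=\eps^\top A^2\eps$ and $t\,c^\top Kc=\eps^\top A(I-A)\eps$ are at most $\xi$. Hence
\[
|V(h)|\le\sqrt{\xi/n}\,\big(\|h\|_n+\lambda\|h\|_{\cH_v}\big),
\]
which is at most $\frac14p_v(h)$ whenever $\xi\le C_1^2t/16$.

\paragraph{Integration over the errors.}
Let $G$ be an independent standard Gaussian vector. By Lemma \ref{subg}, and since $(1-x/2)^{-1}\le e^x$ on $[0,1]$,
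\[
E_\eps e^{\xi/4}=E_GE_\eps e^{G^\top A^{1/2}\eps/\sqrt2}\le E_Ge^{G^\top AG/4}=\det(I-A/2)^{-1/2}\le e^{\tr A/2}.
\]

\paragraph{Integration over the design.}
Let $\ell_0$ be the number of $\omega_\ell$ exceeding $\lambda^2$, and let $\zeta=t^{-1}\sum_{\ell:\,\omega_\ell\le\lambda^2}e_\ell^2$. We have $K=\sum_\ell u_\ell u_\ell^\top$ with $u_\ell=(e_\ell(X_i))_{i\le n}$. Let $\Pi$ be the orthogonal projector onto the span of the $u_\ell$ with $\omega_\ell>\lambda^2$ and of the coordinate vectors whose index $i$ satisfies $\zeta(X_i)>1$. Use $A\preceq I$ on the range of $\Pi$ and $A\preceq K/t$ on its orthogonal complement:
\[
\tr A\le\operatorname{rank}\Pi+\frac1t\sum_\ell|(I-\Pi)u_\ell|^2\le\ell_0+\sum_{i=1}^n\min\big(1,\zeta(X_i)\big).
\]
As $e^{x/2}\le1+x$ on $[0,1]$, independence and \eqref{dim} yield
\[
Ee^{\xi/4}\le\exp\big(\ell_0+nE\zeta(X)\big)=\exp\Big(\sum_\ell\min(1,\omega_\ell/\lambda^2)\Big)\le e^{\Delta^2t/5}.
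\]

\paragraph{Conclusion.}
The condition $C_1>10+4\Delta$ implies $C_1^2/64\ge3/2+\Delta^2/5$. By Markov's inequality, $P(\xi>C_1^2t/16)\le e^{-3t/2}\le e^{-3\tau/2}$. By Lemma \ref{subg} and Chernoff's bound,
\[
P\big(|\bar\eps|>\tfrac14\min_v\gamma_v\big)\le2e^{-C_1^2\tau/32}\le e^{-3\tau/2}.
\]
These $2^d$ probabilities add up to at most $2^de^{-3\tau/2}\le e^{-\tau/2}$, because $\tau\ge d$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{norms}}\label{sec:norms}

Let $\Psi(x)$ be the vector whose entries are $1$ and finitely many of the $e_{v,\ell}(x)/(\omega_{v,\ell}+\rho\lambda_v^2)^{1/2}$. Then $|\Psi|^2\le\Lambda$. By orthogonality, $\Sigma=E\Psi(X)\Psi(X)^\top$ is diagonal, with entries $1$ and $\omega_{v,\ell}/(\omega_{v,\ell}+\rho\lambda_v^2)$. So $\Sigma\preceq I$ and $\tr\Sigma^2\ge1$. For $g=c^\top\Psi$,
\[
\|g\|_2^2+\rho J(g)=|c|^2,\qquad
\|g\|_n^2-\|g\|_2^2=c^\top\Big(\frac1n\sum_{i=1}^n\Psi(X_i)\Psi(X_i)^\top-\Sigma\Big)c .
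\]
By Lemma \ref{matrix}, inequality \eqref{evA} holds for all such $g$ with probability at least $1-\delta$. As the finite set of indices increases to the full set, these events decrease, so their intersection also has probability at least $1-\delta$. On it, \eqref{evA} extends to $\cH$ by density, since convergence in $\cH_v$ implies uniform convergence.
\hfill$\Box$

\section{Proof of Corollary \ref{l2}}\label{sec:cor}

On $\cT\cap\cA$, use $2xy\le6\rho x^2+y^2/(6\rho)$ in \eqref{basic2}. With \eqref{compat}, this gives $N/2\le\|m-f\|_n^2+7\rho B(f)$. By \eqref{lower}, $\|g\|_2^2\le2\rho N$. Hence
\[
\|m-\hf\|_2^2\le2\|m-f\|_2^2+2\|g\|_2^2\le2\|m-f\|_2^2+8\rho\|m-f\|_n^2+56\rho^2B(f),
\]
and it remains to substitute $\rho=C/4$.
\hfill$\Box$

\section{Proofs of Section \ref{sec:args}}\label{sec:aux}

\subsection{Proof of Lemma \ref{subg}}

Let $M(p)=E|Z|^p$ for $p\ge0$. Integration by parts gives $\alpha M(p+\alpha)=(p+1)M(p)$, and in particular $\alpha M(\alpha)=1$. By H\"older's inequality $\log M$ is convex. Since $\alpha\ge2$, it follows that
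\[
\frac{M(p+2)}{M(2)}\le\frac{M(p+\alpha)}{M(\alpha)}=(p+1)M(p).
\]
Thus $E\eps^{2k+2}\le(2k+1)E\eps^{2k}$, and the even moments of $\eps$ are at most those of a standard Gaussian variable. The odd moments vanish, and summing the exponential series gives the claim.
\hfill$\Box$

\subsection{Proof of Lemma \ref{matrix}}

The Golden--Thompson inequality \cite{Gol,Tho} states that $\tr e^{S+D}\le\tr(e^Se^D)$ for all real symmetric matrices $S,D$ of the same size.

Fix a sign, and put
\[
D_i=\pm\frac{\Psi_i\Psi_i^\top-\Sigma}{4L},\qquad S_k=\sum_{i\le k}D_i,\qquad
W=ED_1^2=\frac{E[\,|\Psi|^2\Psi\Psi^\top]-\Sigma^2}{16L^2}.
\]
Then $0\preceq W\preceq wI$ with $w=1/(16L)$. Since $ED_i=0$, $\|D_i\|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$, we have $Ee^{D_i}\preceq I+W$. The matrix $\Gamma_k=Ee^{S_k}-I=E(e^{S_k}-I-S_k)$ is positive semidefinite. Golden--Thompson and independence give $\tr(I+\Gamma_k)\le\tr[(I+\Gamma_{k-1})(I+W)]$, and so
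\[
\tr\Gamma_k\le(1+w)\tr\Gamma_{k-1}+\tr W .
\]
As $\Gamma_0=0$, we obtain $\tr\Gamma_n\le(e^y-1)\tr W/w$, where $y=nw$.

If $S_n$ has an eigenvalue above $2y=n/(8L)$, then $\tr(e^{S_n}-I-S_n)\ge e^{2y}-1-2y\ge(e^y-1)^2$. By Markov's inequality and $e^y-1\ge ye^{y/2}$, this has probability at most
\[
\frac{\tr W}{w\,(e^y-1)}\le\frac{\tr W}{nw^2}\,e^{-y/2}=\frac{16\,(E|\Psi|^4-\tr\Sigma^2)}n\,e^{-n/(32L)}.
\]
Adding the bounds for the two signs proves the lemma.
\hfill$\Box$

\section{Proof of Proposition \ref{counter}}\label{sec:prop}

The function $m$ will be a tall spike seen at a single design point.

\paragraph{The model.}
Let $P_1$ be uniform on $[0,1]$, and let $P_a$ be uniform on $\{-1,1\}$ for $a\ge2$. For $j\ge1$, let $h_j$ equal $1$ and $-1$ on the two halves of $I_j=(2^{-j},2^{1-j}]$, and $0$ elsewhere. Take $k_a=1+k_{0a}$ with the centered kernels
\[
k_{01}(x,x')=\sum_{j\ge1}h_j(x)h_j(x'),\qquad k_{0a}(x,x')=xx'\quad(a\ge2).
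\]
Then $R=1$. The non-zero eigenvalues of $k_v$ are $(2^{-j})_{j\ge1}$ if $1\in v$; otherwise there is only the simple eigenvalue $1$.

Fix an integer $q\ge1/\beta$ and let $n=2^{qd}$. For $t^2\ge1/n$ we have $\sum_\ell\min(t^2,\omega_{v,\ell})\le qd\,t^2+1/n\le2qd\,t^2$. Hence
\[
d\le n\lambda_v^2\le\kappa d,\qquad\kappa=\max(1,10q/\Delta^2).
\]
So \eqref{A1} holds with $C_2=1/q$. Since $d2^d\le4^d\le n^{2\beta}$, \eqref{A2} holds with $C_3=\kappa$.

Put $s=2^{d-1}$, $\gamma=C_1\sqrt{d/n}$ and $c=\sqrt{2C\kappa}$. Fix a power of two $M>32(16c+3)^2$. For large $d$, define $j\ge1$ by $2^{-j}=Ms/n$, and let
\[
m(x)=h_j(x_1)\prod_{a=2}^d(1+x_a).
\]
This function has $s$ components, each of Hilbert norm one. Thus $m\in\cF$ and $C\,B(m)\le c^2\gamma^2s$. Moreover, $|m|=s$ on a set of probability $M/n$, and $m=0$ elsewhere.

\paragraph{The event.}
Let $\mathcal E$ be the event that all of the following hold:
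\begin{itemize}
\item $m$ is non-zero at exactly one observation, whose design point we call $x^*$;
\item at least $Ms/2$ design points have their first coordinate in $I_j$;
\item $|\bar\eps|\le\gamma/8$, and $\cT$ occurs.
\end{itemize}
The probability of the first condition tends to $Me^{-M}$. Those of the others tend to one, by Chebyshev's inequality and Lemma \ref{noise}. It therefore suffices to show that, for large $d$, the error $r=\|m-\hf\|_n$ exceeds $c\gamma\sqrt s$ on $\mathcal E$.

\paragraph{The lower bound.}
Suppose that $\mathcal E$ holds and $r\le c\gamma\sqrt s$. For large $d$ we have $\sqrt n\,r\le cC_1\sqrt{ds}\le s/2$, so
\[
|\hf(x^*)|\ge s/2,\qquad\|\hf\|_n\le2s/\sqrt n .
\]
Let $U=\sum_v\|\hf_v\|_n$, so that $|\hf_0|\le\|\hf\|_n+U$. Inequality \eqref{basic} requires only $\cT$. Apply it with $f=0$, and use $\gamma_v\ge\gamma$ and $\|m\|_n\le r+\|\hf\|_n$:
\[
\frac\gamma2U\le2r\|\hf\|_n+\frac\gamma4\big(\|\hf\|_n+U\big),
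\qquad\text{whence}\qquad U\le(8c\sqrt s+1)\|\hf\|_n .
\]
Each $|\hf_v|$ is constant on $\{x:x_1\in I_j\}$, a set containing $x^*$ and at least $Ms/2$ design points. So $|\hf_v(x^*)|\le\sqrt{2n/(Ms)}\,\|\hf_v\|_n$. Since $Ms\le n$, we conclude that
\[
\frac s2\le|\hf(x^*)|\le\sqrt{\frac{2n}{Ms}}\,\big(\|\hf\|_n+2U\big)\le\frac{2\sqrt2\,(16c+3)\,s}{\sqrt M}.
\]
This contradicts the choice of $M$.
\hfill$\Box$

\end{document}
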